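# A short proof of the convergence of the noisy MMSE iteration for CDMA signature sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Anigstein and Anantharam ([1]) study the total square correlation (TSC) of a symbol-synchronous CDMA system with arbitrary positive received powers and an arbitrary positive definite noise covariance. They prove that every local minimum of TSC is global. They deduce that the minimum mean square error (MMSE) iteration, perturbed by noise whose bound decreases suitably to zero, approaches the optimal configurations with probability one from any starting point. Their argument relies on a combinatorial description of the fixed points and on majorization theory.

We give a short, self-contained proof of both results in the same generality. We show that a local minimum of TSC minimizes its own Lagrangian over all matrices, with no constraint on the column norms. This takes one singular value decomposition and one $2\times2$ determinant. Neither majorization nor the construction of an optimal configuration is needed.

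## 1 Introduction and previous work

The sum capacity of a symbol-synchronous CDMA uplink depends on the signature sequences given to the users. Its maximum was found in [8] for white noise and equal powers, and in [10] for colored noise and unequal powers. The maximizing configurations are those that minimize TSC (see section 8 of [1]), so we work with TSC throughout.

In the MMSE iteration of Ulukus and Yates ([9]), the users take turns replacing their signatures by their normalized MMSE filters. TSC never increases, but the iteration can stall at a suboptimal configuration. Rose ([7]) escapes such configurations, for a related algorithm, by coordinated moves of the users. Anigstein and Anantharam ([1]) show that small independent random perturbations suffice.

The difficult step in [1] is that TSC has no local minima besides the global ones. Fixed points are first described by pairs of partitions. Four perturbation arguments, three of them based on ideas from [7], restrict the partitions that can occur at a local minimum. A majorization argument then compares such a point with every other fixed point, and an auxiliary iteration extends the comparison to all configurations.

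The same question arises in frame theory. The white noise case is treated in [2] for equal powers and in [3] for unequal powers. Three further proofs for white noise and equal powers appear in [6]. The first of them uses the second-order Lagrange conditions with a rank-one test direction, as we do. Massey, Rios and Stojanoff ([5]) handle, over the complex numbers, the analogue of colored noise and unequal powers. Their result covers all strictly convex potentials, which ours does not. Their proof goes through a local version of Lidskii's inequality and a detailed study of the spectra of local minimizers.

Our proof freezes the Lagrange multipliers of a local minimum and compares that point with an *unconstrained* minimizer of the Lagrangian. Both points satisfy a pair of conditions which determines the value of the Lagrangian, so their values agree. The powers play no part in this comparison. We have not found this reduction in earlier work.

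The Lagrangian itself has been studied. Up to constants, it is the weighted trace-penalty function of Gao, Li and Shen ([4]). They show that it has no spurious local minima when, in our notation, $K\le N$ and the multipliers are distinct and sufficiently large. The commutation argument and the $2\times2$ Hessian blocks in our lemma 4 have counterparts there. In our problem the multipliers may coincide, $K$ may exceed $N$, and the Hessian is controlled only in tangent directions, so we prove what we need directly.

## 2 Outline

Section 3 fixes the model. Section 4 defines the MMSE iteration and proves two elementary facts about it. Section 5 contains the new argument and shows that local minima of TSC are global. Section 6 deduces the convergence of the noisy iteration, following the plan of [1]. Our theorems 1, 2 and 3 are theorems 7, 8 and 9 of [1]. The proofs use only standard linear algebra, calculus and probability.

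## 3 Model

There are $K\ge1$ users with received powers $p_1,\dots,p_K>0$, and we write $D=\operatorname{diag}(p_1,\dots,p_K)$. The noise covariance $W$ is a real symmetric positive definite $N\times N$ matrix, where $N$ is the processing gain. We take $N\ge2$, since TSC is constant when $N=1$.

A *configuration* is a real $N\times K$ matrix $S=[s_1\ \dots\ s_K]$ with unit-norm columns. The configurations form a compact space $\mathcal S$ under the metric
$$d(S,S')=\max_k\ \arccos(s_k^Ts_k').$$
The received signal has covariance $A=SDS^T+W$, and
$$\mathrm{TSC}(S)=\operatorname{tr}(A^2).$$
Let $\tau$ be the minimum of TSC on $\mathcal S$ and let $\Omega$ be the set where it is attained. We call $S$ *critical* if every $s_k$ is an eigenvector of $A$.

For matrices we write $\langle Y,Z\rangle=\operatorname{tr}(Y^TZ)$ and $\|Y\|^2=\langle Y,Y\rangle$. For a real number $a$ we write $a_+=\max(a,0)$.

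## 4 MMSE iteration

The matrix $B_k=A-p_ks_ks_k^T$ is positive definite and does not involve $s_k$. The normalized MMSE filter of user $k$ is
$$c_k=\frac{B_k^{-1}s_k}{\|B_k^{-1}s_k\|}.$$
Let $\Phi_k(S)$ be $S$ with $s_k$ replaced by $c_k$. One round of the iteration is the continuous map $\Phi=\Phi_K\circ\dots\circ\Phi_1$. The following descent property is due to [9].

**Lemma 1.** *For all $S\in\mathcal S$ we have $\mathrm{TSC}(\Phi(S))\le\mathrm{TSC}(S)$. If equality holds, then $\Phi(S)=S$ and $S$ is critical.*

*Proof.* Fix $k$ and write $s,c,B$ for $s_k,c_k,B_k$. Then $\mathrm{TSC}(S)=\operatorname{tr}(B^2)+2p_k\,s^TBs+p_k^2$, and $Bc=\beta s$ for some $\beta>0$. As $s$ and $c$ are unit vectors,
$$s^TBs-c^TBc=(s-c)^TB(s-c)+2(s-c)^TBc=(s-c)^T(B+\beta I)(s-c).$$
So $\Phi_k$ strictly lowers TSC unless $c=s$, and in that case $As=(\beta+p_k)s$. Apply this for $k=1,\dots,K$ in turn. □

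The next lemma extracts the trace argument from theorem 2 of [1]. It is used only in section 6.

**Lemma 2.** *TSC takes finitely many values on the critical configurations.*

*Proof.* Let $S$ be critical and let $U$ be the eigenspace of $A$ for an eigenvalue $\lambda$. Each $s_k$ lies in $U$ or is orthogonal to it. Hence $U$ is invariant under $SDS^T$, and therefore under $W$. Taking traces on $U$ gives
$$\lambda\dim U=\sum_{k:\,s_k\in U}p_k+\operatorname{tr}(W|_U).$$
The last term is a sum of some of the eigenvalues of $W$, so $\lambda$ belongs to a finite set independent of $S$. Finally, TSC is the sum of the squares of the $N$ eigenvalues of $A$. □

## 5 Local minima of TSC

Given a real diagonal matrix $M=\operatorname{diag}(m_1,\dots,m_K)$, define the Lagrangian on all of $\mathbb R^{N\times K}$ by
$$L(X)=\|XX^T+W\|^2-2\operatorname{tr}(XMX^T).$$
On configurations it differs from TSC by a constant:
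$$L(SD^{1/2})=\mathrm{TSC}(S)-2\sum_{k=1}^K m_kp_k\qquad\forall S\in\mathcal S.\tag{1}$$
For any $X$, write $A=XX^T+W$. This agrees with section 3 when $X=SD^{1/2}$. Expanding the square gives
$$L(X+Y)=L(X)+4\langle AX-XM,Y\rangle+2Q(Y)+O(\|Y\|^3),\tag{2}$$
where
$$Q(Y)=\tfrac12\|XY^T+YX^T\|^2+\langle Y,AY-YM\rangle .$$
Note that $A$ and $Q$ depend on $X$. We will consider the conditions
$$AX=XM\qquad\text{and}\qquad Q(AZ-ZM)\ge0\quad\forall Z\in\mathbb R^{N\times K}.\tag{3}$$
By (2), an unconstrained minimizer of $L$ satisfies (3). So does a constrained local minimizer, because the directions $AZ-ZM$ are automatically tangent to the constraints.

**Lemma 3.** *If TSC has a local minimum at $S\in\mathcal S$, then $X=SD^{1/2}$ satisfies (3) for some diagonal $M$.*

*Proof.* The gradient of $\|XX^T+W\|^2$ with respect to the column $x_k$ is $4Ax_k$. At a local minimum it is normal to the sphere $\|x_k\|^2=p_k$, so $Ax_k=m_kx_k$ for some $m_k$. This defines $M$ and gives $AX=XM$.

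The $k$-th column of $Y=AZ-ZM$ is $(A-m_kI)z_k$, which is orthogonal to $x_k$. Rescaling the columns of $X+\epsilon Y$ to the norms $\sqrt{p_k}$ therefore gives a matrix $S_\epsilon D^{1/2}=X+\epsilon Y+O(\epsilon^2)$ with $S_\epsilon\in\mathcal S$. The linear term in (2) vanishes, so by (1),
$$\mathrm{TSC}(S_\epsilon)-\mathrm{TSC}(S)=2\epsilon^2Q(Y)+O(\epsilon^3).$$
The left side is nonnegative for small $\epsilon$. Hence $Q(Y)\ge0$. □

We now show that (3) determines $L(X)$. The first condition pairs some eigenvalues of $M$ with eigenvalues of $W$. The second forces the largest of the former to be paired with the smallest of the latter.

**Lemma 4.** *Let $M$ be any real diagonal $K\times K$ matrix, with eigenvalues $\mu_1^\downarrow\ge\dots\ge\mu_K^\downarrow$. Let $w_1^\uparrow\le\dots\le w_N^\uparrow$ be the eigenvalues of $W$. Then every $X\in\mathbb R^{N\times K}$ satisfying (3) has*
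$$L(X)=\operatorname{tr}(W^2)-\sum_{i=1}^{\min(N,K)}(\mu_i^\downarrow-w_i^\uparrow)_+^2 .\tag{4}$$

*Proof.* The matrix $X^TXM=X^TAX$ is symmetric, so $X^TX$ commutes with $M$. Choose an orthonormal basis $v_1,\dots,v_K$ with $Mv_j=\mu_jv_j$ and $X^TXv_j=\sigma_j^2v_j$. Number it so that $\sigma_j>0$ for $j\le r=\operatorname{rank}X$, and set $\sigma_j=0$ for every index $j>r$.

The vectors $u_j=Xv_j/\sigma_j$, $j\le r$, are orthonormal, and $X=\sum_{j\le r}\sigma_ju_jv_j^T$. From $AX=XM$ we get $Au_j=\mu_ju_j$, that is, $Wu_j=(\mu_j-\sigma_j^2)u_j$. Extend these vectors to an orthonormal basis $u_1,\dots,u_N$ with $Wu_i=w_iu_i$. Then $Au_i=(w_i+\sigma_i^2)u_i$ for all $i$, and
$$\sigma_i^2=\mu_i-w_i>0\qquad\forall i\le r.\tag{5}$$
Consequently
$$L(X)=\sum_{i=1}^N(w_i+\sigma_i^2)^2-2\sum_{i=1}^r\mu_i\sigma_i^2=\operatorname{tr}(W^2)-\sum_{i=1}^r(\mu_i-w_i)^2.\tag{6}$$

It remains to identify the pairing. The matrices $Y_{ij}=u_iv_j^T$ are orthonormal, and
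$$AY_{ij}-Y_{ij}M=g_{ij}Y_{ij},\qquad\text{where } g_{ij}=w_i+\sigma_i^2-\mu_j .$$
So (3) says that $Q\ge0$ on the span of those $Y_{ij}$ with $g_{ij}\ne0$. Also, $XY_{ij}^T$ equals $\sigma_ju_ju_i^T$ for $j\le r$ and vanishes for $j>r$.

Suppose first that $i>r$ or $j>r$. Then $Q(Y_{ij})=\sigma_j^2+g_{ij}$. This number is nonnegative, by (3) if $g_{ij}\neq0$ and trivially if $g_{ij}=0$. By (5), this means
$$w_j\le w_i\ \ \text{if } j\le r<i,\qquad \mu_j\le\mu_i\ \ \text{if } i\le r<j,\qquad \mu_j\le w_i\ \ \text{if } i,j>r.\tag{7}$$

Suppose next that $i,j\le r$ and $\Delta=\mu_i-\mu_j>0$. Then $g_{ij}=\Delta$ and $g_{ji}=-\Delta$, so for all real $a,b$,
$$0\le Q(aY_{ij}+bY_{ji})=(a\sigma_j+b\sigma_i)^2+\Delta(a^2-b^2).$$
The determinant of this quadratic form must be nonnegative. By (5) it equals
$$(\sigma_j^2+\Delta)(\sigma_i^2-\Delta)-\sigma_i^2\sigma_j^2=\Delta(\sigma_i^2-\sigma_j^2-\Delta)=\Delta(w_j-w_i).$$
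Hence
$$\mu_i>\mu_j\ \Longrightarrow\ w_i\le w_j\qquad\forall i,j\le r.\tag{8}$$

Renumber the pairs $(u_i,v_i)$, $i\le r$, by decreasing $\mu_i$, breaking ties by increasing $w_i$. Renumber the remaining $v_j$ by decreasing $\mu_j$, and the remaining $u_i$ by increasing $w_i$. By (8) and the first two parts of (7), we now have $\mu_j=\mu_j^\downarrow$ and $w_i=w_i^\uparrow$ for all $i,j$. By (5) and the last part of (7), $\mu_i-w_i$ is positive for $i\le r$ and nonpositive for $r<i\le\min(N,K)$. Thus (6) is (4). □

**Theorem 1.** *If TSC has a local minimum at $S\in\mathcal S$, then $S\in\Omega$.*

*Proof.* Take $M$ from lemma 3. We have $\|XX^T\|^2\ge\|X\|^4/N$, and the other terms of $L(X)$ have degree at most two. So $L$ attains its minimum over $\mathbb R^{N\times K}$ at some $X_*$. Both $X_*$ and $SD^{1/2}$ satisfy (3) with this $M$. By lemma 4,
$$L(SD^{1/2})=L(X_*)\le L(S'D^{1/2})\qquad\forall S'\in\mathcal S .$$
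By (1), $\mathrm{TSC}(S)\le\mathrm{TSC}(S')$ for all $S'\in\mathcal S$. □

In particular, every suboptimal fixed point of $\Phi$ is unstable. There are configurations with smaller TSC arbitrarily near it, and by lemma 1 an iteration started at one of them never regains the original value.

## 6 Noisy MMSE iteration

Given $S\in\mathcal S$ and a noise bound $\theta\in(0,2\pi)$, define a random configuration $S^+$ by replacing each column $s$ of $\Phi(S)$ with
$$s\cos\varphi+\xi\sin\varphi .$$
Here $\varphi$ is uniform on $(0,\theta)$, $\xi$ is uniform on the unit vectors orthogonal to $s$, and all these choices are independent. The noisy MMSE iteration of [1] is $S^{(t)}=(S^{(t-1)})^+$, where step $t$ uses fresh randomness and the bound $\theta_{max}^{(t)}$.

We use three properties of this step, for fixed $\theta$.

- **(a)** $d(S^+,\Phi(S))\le\theta$.
- **(b)** If $d(S',\Phi(S))<\theta$, then $S^+$ falls in any given neighborhood of $S'$ with positive probability.
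- **(c)** If $f$ is continuous on $\mathcal S\times\mathcal S$, then $\mathrm E[f(S,S^+)]$ is continuous in $S$.

Property (a) is immediate. For (b), note that $S'$ results from some directions and some angles in $[0,\theta)$, and that the directions and angles have full support. For (c), generate each $\xi$ by projecting a standard Gaussian vector onto $s^\perp$ and normalizing. If the same Gaussian vectors and angles are used throughout, then $S_n\to S$ implies $S_n^+\to S^+$ almost surely, and bounded convergence applies.

The idea is that weak noise cannot push the iteration out of a small sublevel set of TSC, while by theorem 1 any noise eventually brings it in. By lemma 2 we can fix $\delta_0>0$ such that no critical configuration has TSC in $(\tau,\tau+\delta_0]$.

**Lemma 5.** *Let $0<\delta\le\delta_0$ and $V_\delta=\{S\in\mathcal S:\mathrm{TSC}(S)\le\tau+\delta\}$. There is $\bar\theta(\delta)\in(0,\pi)$ such that, for each noise bound $\theta\in(0,\bar\theta(\delta)]$:*

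1. *If $S\in V_\delta$, then $S^+\in V_\delta$.*
2. *If $\theta_{max}^{(t)}=\theta$ for all $t$, then $\Pr(S^{(t)}\notin V_\delta)\to0$ as $t\to\infty$, uniformly in $S^{(0)}$.*

*Proof.* Every $S\in V_\delta$ has $\mathrm{TSC}(\Phi(S))<\tau+\delta$. Otherwise, by lemma 1, $S$ would be critical with TSC equal to $\tau+\delta$. So the compact set $\Phi(V_\delta)$ lies in the open set $\{\mathrm{TSC}<\tau+\delta\}$, and the same is true of all points within some distance $\bar\theta(\delta)\in(0,\pi)$ of it. Part 1 follows from (a).

For part 2, consider the function
$$\rho(S)=\mathrm E\big[(\mathrm{TSC}(S)-\mathrm{TSC}(S^+))_+\big],$$
which is continuous by (c). If $S\notin\Omega$, there is an $S'$ with $d(S',\Phi(S))<\theta$ and $\mathrm{TSC}(S')<\mathrm{TSC}(S)$. Indeed, if $\Phi(S)\ne S$ we may take $S'=\Phi(S)$ by lemma 1, and if $\Phi(S)=S$ theorem 1 supplies $S'$. Hence $\rho(S)>0$ by (b).

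Let $C$ be the maximum of TSC. Choose $\gamma\in(0,C)$ with $\rho\ge2\gamma$ on the compact set $\{\mathrm{TSC}\ge\tau+\delta\}$. For $S\notin V_\delta$ we get
$$2\gamma\le\rho(S)\le\gamma+C\,\Pr\big(\mathrm{TSC}(S^+)\le\mathrm{TSC}(S)-\gamma\big).$$
Call a step *good* if it ends in $V_\delta$ or lowers TSC by at least $\gamma$. By this inequality and part 1, each step is good with conditional probability at least $\gamma/C$, whatever the past.

Fix an integer $n>C/\gamma$. Any $n$ consecutive good steps end in $V_\delta$, because $V_\delta$ is never left and TSC cannot fall by more than $C$. Therefore
$$\Pr(S^{(t)}\notin V_\delta)\le\big(1-(\gamma/C)^n\big)^{\lfloor t/n\rfloor},$$
and the right side does not depend on $S^{(0)}$. □

**Theorem 2.** *For every $\delta>0$ there is a constant noise bound $\theta_{max}>0$ such that, for every $S^{(0)}\in\mathcal S$, the noisy MMSE iteration satisfies*
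$$\limsup_{t\to\infty}\mathrm{TSC}(S^{(t)})\le\tau+\delta\qquad\text{almost surely.}$$

*Proof.* We may assume $\delta\le\delta_0$. Take $\theta_{max}=\bar\theta(\delta)$. By lemma 5, the iteration almost surely enters $V_\delta$ and then stays there. □

Lowering the bound in stages gives convergence to the optimum.

**Theorem 3.** *There is a non-increasing sequence of positive noise bounds $\theta_{max}^{(t)}\to0$, depending only on $D$ and $W$, such that for every $S^{(0)}\in\mathcal S$ the noisy MMSE iteration satisfies*
$$\mathrm{TSC}(S^{(t)})\to\tau\quad\text{and}\quad d(S^{(t)},\Omega)\to0\qquad\text{almost surely.}$$

*Proof.* Let $\delta_m=\delta_0/m$ for $m\ge1$, and choose positive numbers $\theta_m\le\bar\theta(\delta_m)$ decreasing to zero. By part 2 of lemma 5, there is $l_m\ge1$ such that $l_m$ steps with bound $\theta_m$ end in $V_{\delta_m}$ with probability at least $1-1/m$, from any starting point. Use the bound $\theta_1$ for $l_1$ steps, then $\theta_2$ for $l_2$ steps, and so on.

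All bounds after stage $m$ are at most $\bar\theta(\delta_m)$. So by part 1 of lemma 5, an iteration that finishes stage $m$ in $V_{\delta_m}$ remains there forever. Hence
$$\Pr\Big(\limsup_{t\to\infty}\mathrm{TSC}(S^{(t)})>\tau+\delta_m\Big)\le\frac1m .$$
These events increase with $m$, so each has probability zero. Since $\mathrm{TSC}\ge\tau$, it follows that $\mathrm{TSC}(S^{(t)})\to\tau$ almost surely. On that event every limit point of $S^{(t)}$ lies in $\Omega$, and compactness gives $d(S^{(t)},\Omega)\to0$. □

## 7 Conclusions

For any positive powers and any positive definite noise covariance, a local minimum of TSC is an unconstrained global minimum of its Lagrangian. This fact replaces the partition and majorization analysis of [1], and almost sure convergence of the noisy MMSE iteration follows by compactness. As in [1], the noise schedule is shown to exist but is not given explicitly. We make no claim about the noiseless iteration from a random starting point.
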